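# PROPER EFFICIENCY IN MULTIOBJECTIVE SELF DUALITY WITH INVEXITY

Claude

*Autonomous unpublished manuscript*

Wolfe and Mond-Weir type self dual multiobjective problems, with a variable weight and no nonnegativity constraints, are studied under the invexity/pseudo-invexity hypotheses of their weak duality theorems. If the weighted kernels are coercive and their saddle points are strict, then joint efficient solutions exist, but none is properly efficient unless all the objectives share a saddle point. With three objectives strictness cannot be omitted, even for a convex-concave kernel.

## 1. INTRODUCTION

Self dual quadratic programs were constructed by Dorn [5]. Mond and Cottle [14] obtained nonlinear ones by placing a skew symmetric kernel in the symmetric dual pair of Dantzig, Eisenberg and Cottle [4], and Weir and Mond [18] passed to vector kernels. Gulati, Husain and Ahmed [7] then removed the nonnegativity constraints, using the invexity of Hanson [9] with a side condition modelled on Smart and Mond [16]. Self duality has since been carried to second order and cone constrained problems; see, for instance, [12].

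The self duality theorems of [7] describe a joint properly efficient solution, supposing that one is given. Whether there is such a solution does not seem to have been asked. When the weight $\lambda$ is frozen, proper efficiency follows from Geoffrion's scalarisation theorem [6]. In the self dual problems, however, $\lambda$ is one of the variables.

In this paper, we answer the question for kernels that satisfy the weak duality hypotheses of [7], are coercive, and have strict saddle points. Each weight gives exactly one joint solution, and it is efficient. It can be properly efficient only if a single point is a saddle point of all $p$ components of the kernel. This condition is also sufficient for strongly convex-concave kernels with bounded second derivatives. If there is no such point and the weights are kept above $\varepsilon$, the best Geoffrion constant lies between $1/((p-1)\varepsilon)-1$ and $1/\varepsilon-1$, whatever the kernel. We also show by an example that weak and strong duality alone do not force a self dual problem to have the value zero.

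For a kernel $f(x)-f(y)$, the result reflects the familiar growth of trade-offs near the edge of a smooth Pareto front. The map from weights to minimisers of a strongly convex $f$ is studied in [8, 13]. A general skew symmetric kernel has no underlying function $f$, and we argue topologically instead, through a theorem on partitions of a convex body into affine sections. Fibrations of a whole Euclidean space by pairwise skew affine subspaces are treated by Ovsienko and Tabachnikov [15]. In our setting the sections may have different dimensions, and the obstruction comes from the boundary of the body.

## 2. PREREQUISITES

Throughout, $p\ge2$, and $K:R^n\times R^n\to R^p$ is continuously differentiable and skew symmetric, that is, $K(y,x)=-K(x,y)$. Superscripts denote components, vector inequalities are componentwise, and $e=(1,\dots,1)^T$. Put

$$E=\{\lambda\in R^p\mid \lambda^Te=1\},\qquad \Lambda_\varepsilon=\{\lambda\in E\mid\lambda>\varepsilon e\}\quad(0\le\varepsilon<1/p).$$

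We write $L_\lambda=\lambda^TK$, and use $\nabla_x,\nabla_y$ for gradients in the first and second arguments. Thus $\nabla_yL_\lambda(x,y)=-\nabla_xL_\lambda(y,x)$. Let $T(x)$ be the $n\times p$ matrix with columns $\nabla_xK^i(x,x)$.

DEFINITION 1: (Geoffrion [6].) A feasible point of a vector minimisation problem, with value $z_0$, is *efficient* if no other value is $\le z_0$. It is *properly efficient with bound* $M>0$ if every value $z_0+z$ of the problem satisfies

$$(1)\qquad \min_i z^i+M\max_i z^i\ge0 .$$

This is the usual definition, rewritten to compare the largest gain with the largest loss. Signs are reversed for a maximisation problem.

Inequality (1) is preserved by increasing $z$ or $M$, by positive scaling of $z$, and by limits. Moreover, for $\varepsilon>0$,

$$(2)\qquad \mu\in E,\ \ \mu\ge\varepsilon e,\ \ \mu^Tz\ge0\quad\Longrightarrow\quad (1)\text{ holds with }M=1/\varepsilon-1,$$

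because $\mu^Tz\le\varepsilon\min_i z^i+(1-\varepsilon)\max_i z^i$.

DEFINITION 2: Given $\eta:R^n\times R^n\to R^n$, a function $\phi$ is *invex* with respect to $\eta$ if $\phi(x)-\phi(u)\ge\eta(x,u)^T\nabla\phi(u)$ for all $x,u$. It is *pseudo-invex* if $\eta(x,u)^T\nabla\phi(u)\ge0$ implies $\phi(x)\ge\phi(u)$.

DEFINITION 3: A point $a$ is a *common saddle point* if $K(x,a)\ge0$ for all $x$, that is, if $(a,a)$ is a saddle point of every $K^i$.

Each of the following hypotheses refers to all $\lambda\in\Lambda_0$.

- (H1): The functions $L_\lambda(\cdot,y)$, $y\in R^n$, are pseudo-invex with respect to one $\eta$, which may depend on $\lambda$.
- (H2): For each $y$, $L_\lambda(x,y)\to\infty$ as $\|x\|\to\infty$.
- (H3): If $T(a)\lambda=0$, then $L_\lambda(x,a)>0$ for all $x\ne a$.

Hypothesis (H1) already gives

$$(3)\qquad T(a)\lambda=0\quad\Longrightarrow\quad L_\lambda(x,a)\ge0\ \text{ for all }x,$$

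so (H3) asks only for strictness. Letting $\lambda$ tend to the unit vectors in (3), we see that under (H1) a point $a$ is a common saddle point exactly when $T(a)=0$.

REMARK 1. Hypothesis (H3) holds if each $K^i(\cdot,y)$ is strictly convex. Given (H1) and (H2), it also follows from the Hessian condition of [7], namely that $\nabla_{yy}L_\lambda(a,a)$ is definite, imposed whenever $T(a)\lambda=0$. Indeed, $a$ is then a strict local minimiser of the coercive function $L_\lambda(\cdot,a)$. A second global minimiser would produce a stationary point with positive value, by the mountain pass theorem [2], and (H1) excludes this. Related connectedness results are in [17].

We use four standard facts. Here $H^j$ is Čech cohomology with coefficients in $Z_2$, $H^j_c$ is its compactly supported version, and $\dim$ is topological dimension.

- (F1): (Vietoris-Begle [3].) A continuous surjection of compact metric spaces with contractible fibres induces isomorphisms in cohomology.
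- (F2): ([3].) If $Y$ is closed in a compact metric space $X$, there is an exact sequence
$$H^{j-1}(Y)\to H_c^j(X\setminus Y)\to H^j(X)\to H^j(Y)\to H_c^{j+1}(X\setminus Y),$$
and $H^j(X)=H^j_c(X\setminus Y)=0$ for $j>\dim X$. A nonempty $r$-manifold without boundary has $H^r_c\ne0$.
- (F3): ([11].) A separable metric space that is a countable union of closed sets of dimension at most $k$ has dimension at most $k$. A subset of $R^k$ has dimension at most $k$, and at most $k-1$ if its interior is empty.
- (F4): ([1].) If $\phi\in C^1(R^n)$ is coercive and has no stationary point outside some ball, then $\nabla\phi$ has degree $1$ on all large balls.

## 3. PARTITIONS OF THE SET OF WEIGHTS

The weights that solve $T(x)\lambda=0$ for a given $x$ form an affine subspace of $E$. Our first theorem says that if several such subspaces partition a convex body, then one of them misses its interior. In this theorem $T$ need not come from a kernel.

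THEOREM 1. (Partition.) *Let $B\subset E$ be compact and convex, with nonempty interior in $E$. Let $P\subset R^n$ be compact, and let $T$ be a continuous $n\times p$ matrix function on $P$. Assume that*

- (A1): *for each $\lambda\in B$, exactly one point $x=a(\lambda)$ of $P$ satisfies $T(x)\lambda=0$, and*
- (A2): *each point of $P$ equals $a(\lambda)$ for some $\lambda\in\operatorname{int}B$.*

*Then $P$ is a single point, at which $T$ vanishes.*

PROOF: The map $a:B\to P$ has a closed graph, so it is continuous. Put
$$A_x=\{\lambda\in E\mid T(x)\lambda=0\},\qquad P_k=\{x\in P\mid\operatorname{rank}T(x)=k\}.$$
For $x\in P_k$, the affine space $A_x$ has codimension $k$ in $E$. The fibres $A_x\cap B$ of $a$ are nonempty and convex, so (F1) gives

$$(4)\qquad H^j(P)=0\quad\text{for all } j\ge1.$$

If $P_0\neq\emptyset$, the conclusion follows from (A1). Suppose then that $P_0=\emptyset$, and let $r\ge1$ be the largest rank that occurs. We shall contradict (4).

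*Step 1: local coordinates.* Fix $x_0\in P_k$. By (A2), there are affine coordinates $(t,q)\in R^{p-1-k}\times R^k$ on $E$, with origin in $\operatorname{int}B$, in which $A_{x_0}=\{q=0\}$. The null space of a continuous matrix function of constant rank varies continuously. Hence $x_0$ has an open neighbourhood $U$ in $P$ such that

$$(5)\qquad A_x=\{(t,\ s(x)+G(x)t)\mid t\in R^{p-1-k}\}\qquad(x\in U\cap P_k),$$

where the vector $s(x)$ and the matrix $G(x)$ are continuous in $x$, and $(0,s(x))\in\operatorname{int}B$. By (A1), $s$ is a homeomorphism of $U\cap P_k$ onto
$$\{q\in R^k\mid (0,q)\in\operatorname{int}B,\ a(0,q)\in U\cap P_k\},$$
with inverse $q\mapsto a(0,q)$.

Since $P_r$ is open in $P$, this image is open when $k=r$. Thus $P_r$ is an $r$-manifold without boundary.

*Step 2: if $x_1\in U\cap P_k$ and $s(x_1)$ is interior to $s(U\cap P_k)$ in $R^k$, then $P_k$ is a neighbourhood of $x_1$ in $P$.* Replacing the coordinate $q$ by $q-s(x_1)-G(x_1)t$, we may assume that $s(x_1)=0$ and $G(x_1)=0$. Choose a closed ball $D\subset s(U\cap P_k)$ centred at $0$, and define
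$$\Phi_t(q)=q+G(a(0,q))\,t\qquad(q\in D).$$
By (5), $(t,\Phi_t(q))\in A_{a(0,q)}$.

The set $C=\{t\mid(t,0)\in B\}$ is convex and contains $0$. For $t\in C$ and $q\in\partial D$ we have $\Phi_t(q)\ne0$. Otherwise the point $(t,0)$ of $B$ would lie in both $A_{x_1}$ and $A_{a(0,q)}$, although $a(0,q)\neq x_1$. As $\Phi_0$ is the identity, homotopy invariance gives $\deg(\Phi_t,D,0)=1$ for all $t\in C$.

It follows that $\deg(\Phi_t,D,q')=1$ for all $(t,q')$ in some open set $O$ containing $C\times\{0\}=a^{-1}(x_1)$. Every point of $O$ therefore lies in some $A_{a(0,q)}$ with $q\in D$, and so $a(O\cap B)\subset P_k$. The set $P\setminus a(B\setminus O)$ is open in $P$, contains $x_1$, and lies in $P_k$. This completes Step 2.

*Step 3: dimensions.* Let $N=\overline{P_r}\setminus P_r$. This set is compact, and it is empty if $r=1$. No point of $N$ has $P_{r-1}$ as a neighbourhood. So, when $k=r-1$, Step 2 shows that $s(U\cap P_k\cap N)$ has empty interior in $R^{r-1}$, and its dimension is at most $r-2$. For $k\le r-2$, Step 1 gives the same bound.

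Each $P_k$ is locally closed in $P$. It is therefore a countable union of compact sets, each lying in one of the neighbourhoods $U$. Now (F3) yields

$$(6)\qquad \dim P\le r,\qquad\dim N\le r-2.$$

*Step 4: cohomology.* By (6), $H^{r-1}(N)=0$. Applying (F2) to $N\subset\overline{P_r}$, we find that the nonzero group $H_c^r(P_r)$ injects into $H^r(\overline{P_r})$. Again by (6), $H_c^{r+1}(P\setminus\overline{P_r})=0$, so $H^r(P)$ maps onto $H^r(\overline{P_r})$. Hence $H^r(P)\ne0$, contrary to (4). □

REMARK 2. Let $F^1,\dots,F^p:R^n\to R^n$ be continuous and strongly monotone, with no common zero. For each $\lambda\in\overline{\Lambda_0}$ the map $\sum\lambda^iF^i$ has exactly one zero, and these zeros form a compact set. By Theorem 1, one of them arises from no strictly positive weight. In the terminology of [10], the unconstrained vector variational inequality has a weak Pareto solution that is not a proper Pareto solution.

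We now return to the kernel $K$.

LEMMA 1. *Under (H1) and (H2), for each $\lambda\in\Lambda_0$ there is a point $a$ with $T(a)\lambda=0$.*

PROOF: Put $\phi=L_\lambda(\cdot,0)$. For large $\|u\|$ we have $\phi(0)=0<\phi(u)$, and hence also $L_\lambda(0,u)<0=L_\lambda(u,u)$. Pseudo-invexity of $\phi$ and of $L_\lambda(\cdot,u)$ gives
$$\eta(0,u)^T\nabla\phi(u)<0,\qquad\eta(0,u)^TT(u)\lambda<0 .$$
No convex combination of $\nabla\phi(u)$ and $T(u)\lambda$ can then vanish. By (F4), $T(\cdot)\lambda$ has degree $1$ on a large ball, and so has a zero. □

Call $K(x,y)$ an *$\varepsilon$-stationary value* if $\nabla_yL_\nu(x,y)=0$ for some $\nu\in\Lambda_\varepsilon$. Such vectors will be values of both primal problems below. The next lemma turns a trade-off bound into a bound on multipliers, as in [6]. The additional work is to realise each first order trade-off by stationary values, without using second derivatives.

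LEMMA 2. *Assume (H1) and (H2). Suppose that every $\varepsilon$-stationary value satisfies (1), and that $\delta=1/((p-1)(M+1))<1/p$. If $T(a)\lambda=0$ for some $\lambda\in\Lambda_\varepsilon$, then $T(a)\mu=0$ for some $\mu\in\overline{\Lambda_\delta}$.*

PROOF: Fix $h\in R^n$ and put $z=T(a)^Th$. As $t\downarrow0$,
$$z_t:=K(a,a-th)=tz+o(t),\qquad\lambda^Tz_t=o(t).$$
Choose $\rho>0$ so that the closed ball of radius $\rho$ about $\lambda$ in $E$ lies in $\Lambda_\varepsilon$. Let $\Pi$ be the orthogonal projection onto $e^\perp$, and define
$$\varphi_t(w)=\lambda^Tw-\rho\left(\|\Pi w\|^2+t^4\right)^{1/2}\qquad(w\in R^p).$$
This function is smooth, its gradient always lies in $\Lambda_\varepsilon$, and $\varphi_t(w)\le\lambda^Tw$.

By (H2) and skew symmetry, $\varphi_t(K(a,y)-z_t)$ attains its maximum over $y$ at some $y_t$. Put $w_t=K(a,y_t)-z_t$. The chain rule shows that $K(a,y_t)$ is an $\varepsilon$-stationary value, with weight $\nu=\nabla\varphi_t(w_t)$.

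Comparison with $y=a-th$ gives $\varphi_t(w_t)\ge-\rho t^2$, while (3) gives $\lambda^TK(a,y_t)\le0$. Therefore
$$0\le\rho\|\Pi w_t\|\le\lambda^Tw_t+\rho t^2\le-\lambda^Tz_t+\rho t^2=o(t).$$
Thus $\Pi w_t$ and $\lambda^Tw_t$ are $o(t)$. Since $\lambda^Te=1$, so is $w_t$. Consequently $K(a,y_t)/t\to z$, and $z$ satisfies (1).

Let $\mu\in\overline{\Lambda_\delta}$ give weight $1-(p-1)\delta$ to a largest component of $z$, and weight $\delta$ to each of the others. Then
$$h^TT(a)\mu=\mu^Tz\ge\frac{M\max_i z^i+\min_i z^i}{M+1}\ge0 .$$
As $h$ was arbitrary, the compact convex set $T(a)\overline{\Lambda_\delta}$ cannot be strictly separated from the origin. It therefore contains the origin. □

THEOREM 2. (Common Saddle Point.) *Assume (H1) and (H2), and suppose that $T(\cdot)\lambda$ has only one zero for each $\lambda\in\Lambda_0$. Let $0\le\varepsilon<1/p$. If every $\varepsilon$-stationary value satisfies (1), where $(p-1)(M+1)\varepsilon<1$, then $K$ has a common saddle point.*

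PROOF: Increasing $M$ if necessary, we may assume that the number $\delta$ of Lemma 2 satisfies $\varepsilon<\delta<1/p$. Choose $\gamma\in(\varepsilon,\delta)$, and put
$$B=\overline{\Lambda_\gamma},\qquad P=\{x\mid T(x)\lambda=0\text{ for some }\lambda\in B\}.$$
The set $P$ is closed. If $x\in P$, then (3) gives $L_\lambda(x,0)\le0$ for some $\lambda\in B$, and hence for one of the $p$ vertices of $B$. So $P$ is bounded, by (H2).

Lemma 1 and uniqueness give (A1). Lemma 2 gives (A2), because $\overline{\Lambda_\delta}\subset\operatorname{int}B$. By Theorem 1, $T(a)=0$ for some $a$. □

## 4. WOLFE TYPE SELF DUALITY

In this section, we treat the Wolfe type pair of [7].

PRIMAL PROBLEM.

(WP): Minimise $K(x,y)-[y^T\nabla_yL_\lambda(x,y)]e$

Subject to $\nabla_yL_\lambda(x,y)\le0,\quad\lambda\in\Lambda_0$.

DUAL PROBLEM.

(WD): Maximise $K(u,v)-[u^T\nabla_xL_\lambda(u,v)]e$

Subject to $\nabla_xL_\lambda(u,v)\ge0,\quad\lambda\in\Lambda_0$.

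The pair is self dual: $(x,y,\lambda)$ is feasible for (WP) with value $z$ exactly when $(y,x,\lambda)$ is feasible for (WD) with value $-z$. By a *joint solution* we mean a triple that is feasible for both problems and gives the two objectives the same value.

We use the following condition, which is implied by the hypotheses of [7, Theorem 1] and implies (H1).

- (W): For each $\lambda\in\Lambda_0$, the functions $L_\lambda(\cdot,y)$ are invex with respect to one $\eta$, and $\eta(x,u)+u\ge0$ whenever $(x,y,\lambda)$ is feasible for (WP) and $(u,v,\lambda)$ is feasible for (WD).

THEOREM 3. (Joint Solutions.) *Assume (W), (H2) and (H3). For each $\lambda\in\Lambda_0$, the map $T(\cdot)\lambda$ has exactly one zero $a(\lambda)$. The joint solutions are the triples $(a(\lambda),a(\lambda),\lambda)$. They have value zero and are efficient for both problems.*

PROOF: By Lemma 1 there is an $a$ with $T(a)\lambda=0$, and $(a,a,\lambda)$ is a joint solution with value zero.

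We follow the weak duality argument of [7]. Let $(x,y,\lambda)$ be feasible for (WP) with value $z$, and put $g=\nabla_yL_\lambda(x,y)\le0$. Since $(y,x,\lambda)$ is feasible for (WD), we have $\eta(a,y)+y\ge0$. Hence

$$(7)\qquad\eta(a,y)^T\nabla_xL_\lambda(y,x)=-\eta(a,y)^Tg\ge y^Tg .$$

Invexity gives $L_\lambda(a,x)-L_\lambda(y,x)\ge y^Tg$. With skew symmetry and (3), this becomes

$$(8)\qquad\lambda^Tz\ge L_\lambda(x,a)\ge0 .$$

Thus every value of (WP) has nonnegative inner product with some positive weight. So the value zero is efficient for (WP), and by self duality for (WD).

If $(x,y,\lambda)$ is a joint solution with value $z$, then $(y,x,\lambda)$ is feasible for (WP) with value $-z$. Applying (8) to both triples, we obtain $L_\lambda(x,a)=L_\lambda(y,a)=0$. By (H3), $x=y=a$. In particular, $a$ is the only zero of $T(\cdot)\lambda$. □

For $0<\varepsilon<1/p$, restrict the primal problem to $\lambda\in\Lambda_\varepsilon$. Let $M(\varepsilon)$ be the infimum of the bounds with which the value zero is properly efficient for the restricted problem.

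THEOREM 4. (Improper Efficiency.) *Assume (W), (H2) and (H3), and suppose that $K$ has no common saddle point. Then no joint solution is properly efficient for either problem. Moreover,*

$$(9)\qquad\frac1{(p-1)\varepsilon}-1\le M(\varepsilon)\le\frac1\varepsilon-1\qquad(0<\varepsilon<1/p).$$

PROOF: Every $\varepsilon$-stationary value is a value of (WP) with weight in $\Lambda_\varepsilon$, and Theorem 3 supplies the uniqueness needed in Theorem 2.

Suppose that a joint solution is properly efficient for one of the problems. By Theorem 3 and self duality, all values of (WP) then satisfy (1) for some $M$. Theorem 2 with $\varepsilon=0$ gives a common saddle point, a contradiction.

For $\varepsilon>0$, Theorem 2 shows in the same way that every bound $M$ for the restricted problem satisfies $(p-1)(M+1)\varepsilon\ge1$. This is the lower estimate in (9). The upper estimate follows from (8) and (2). □

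For uniformly regular kernels the necessary condition is also sufficient.

THEOREM 5. (Converse.) *Assume (W). Let $K$ be twice continuously differentiable, and let $\alpha,\beta>0$ be such that, everywhere and for every $i$, the matrix $\nabla_{xx}K^i-\alpha I$ is positive semidefinite and the full Hessian of $K^i$ has norm at most $\beta$. Then a joint properly efficient solution exists if and only if $K$ has a common saddle point.*

PROOF: Strong convexity gives (H2) and (H3), so necessity follows from Theorem 4.

Let $a$ be a common saddle point. We first show that $a\ge0$. Suppose that $a^j<0$, fix $\lambda$, and let $e_j$ be the $j$th unit vector. By strong concavity, for each $\tau>0$ there is a point $y_\tau\ne a$ with $\nabla_yL_\lambda(a,y_\tau)=-\tau e_j$, and $y_\tau\to a$ as $\tau\downarrow0$. For small $\tau$,

$$(10)\qquad y_\tau^T\nabla_yL_\lambda(a,y_\tau)>0,\qquad L_\lambda(a,y_\tau)<0 .$$

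Then $(a,y_\tau,\lambda)$ is feasible and its value violates (8). Hence $a\ge0$.

Now let $(x,y,\lambda)$ be feasible with value $z$. Put $g=\nabla_yL_\lambda(x,y)\le0$ and $d=\|x-a\|^2+\|y-a\|^2$. Strong concavity in $y$, followed by strong convexity in $x$, gives

$$(11)\qquad L_\lambda(x,y)-y^Tg\ \ge\ L_\lambda(x,a)-a^Tg+\frac\alpha2\|y-a\|^2\ \ge\ \frac\alpha2\,d .$$

So $\max_iz^i\ge\lambda^Tz\ge\alpha d/2$.

Each $K^i$ vanishes at $(a,a)$ together with its gradient, whence $|K^i(x,y)|\le\beta d/2$. Therefore
$$z^i\ge z^i-\lambda^Tz=K^i(x,y)-L_\lambda(x,y)\ge-\beta d .$$
Thus (1) holds with $M=2\beta/\alpha$. By self duality, $(a,a,\lambda)$ is properly efficient for both problems. □

## 5. MOND-WEIR TYPE SELF DUALITY

We turn to the second pair of [7]. Normalising $\lambda$ changes neither the constraints on $(x,y)$ nor the objective.

PRIMAL PROBLEM.

(MP): Minimise $K(x,y)$

Subject to $\nabla_yL_\lambda(x,y)\le0,\quad y^T\nabla_yL_\lambda(x,y)\ge0,\quad\lambda\in\Lambda_0$.

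DUAL PROBLEM.

(MD): Maximise $K(u,v)$

Subject to $\nabla_xL_\lambda(u,v)\ge0,\quad u^T\nabla_xL_\lambda(u,v)\le0,\quad\lambda\in\Lambda_0$.

Joint solutions and $M(\varepsilon)$ are defined as before. The condition corresponding to [7, Theorem 4] is the following.

- (MW): Hypothesis (H1) holds, with $\eta(x,u)+u\ge0$ whenever $(x,y,\lambda)$ is feasible for (MP) and $(u,v,\lambda)$ is feasible for (MD).

THEOREM 6. *Theorems 3, 4 and 5 hold for (MP) and (MD) when (W) is replaced by (MW).*

PROOF: Let $(x,y,\lambda)$ be feasible for (MP). Inequality (7) follows as before, and its right side is now nonnegative. Pseudo-invexity gives $L_\lambda(a,x)\ge L_\lambda(y,x)$, which yields (8) for $z=K(x,y)$.

The remaining parts of the proofs of Theorems 3 and 4 use only (8), self duality and the fact that stationary values are primal values. They therefore apply unchanged.

In the proof of Theorem 5, (10) shows that $(a,y_\tau,\lambda)$ is feasible for (MP) and violates (8). Since $y^Tg\ge0$ at feasible points, (11) again gives $\lambda^Tz\ge\alpha d/2$. The rest is the same. □

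Neither estimate in (9) can be improved for this pair when $\varepsilon$ is small.

THEOREM 7. (Sharpness.) *Let $0<\varepsilon<1/(2(p-1))$. For (MP), each bound in (9) is attained by a quadratic kernel with $n=1$ that satisfies (MW), (H2) and (H3) and has no common saddle point.*

PROOF: Take $K(x,y)=f(x)-f(y)$, where the $f^i$ are strictly convex quadratics whose minimisers are nonnegative and not all equal. The hypotheses hold with $\eta(x,u)=\max(x,0)-u$, and the constraints of (MP) reduce to $y=a(\lambda)$.

For the upper bound, let $f^1(x)=(x-1)^2$ and $f^i(x)=x^2$ for $i\ge2$. Then $a(\lambda)=\lambda^1$. Letting $x\downarrow a(\lambda)$, we see that any bound must make (1) hold for
$$f'(a(\lambda))=2(\lambda^1-1,\lambda^1,\dots,\lambda^1).$$
Letting $\lambda^1\downarrow\varepsilon$ gives $M(\varepsilon)=1/\varepsilon-1$.

For the lower bound, put $m=1/((p-1)\varepsilon)-1>1$ and
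$$v_0=(1,-m,-m,\dots,-m),\qquad v_1=(m,-1,m,\dots,m).$$
Choose $f$ with $f'(x)=(1-s)v_0+sv_1$, where $s=x-1/(m-1)$. Each component of $f'$ is strictly increasing and has a nonnegative zero, and the first two zeros differ.

For $\lambda\in\Lambda_\varepsilon$ we have $\lambda^Tv_0<0<\lambda^Tv_1$, so $0<s<1$ at $y=a(\lambda)$. There all components of $f'(y)$ lie in $[-m,m]$, the first is at least $1$, and the second is at most $-1$. Both $f'(y)$ and $-f'(y)$ therefore satisfy (1) with $M=m$. Since $K(x,y)\ge(x-y)f'(y)$, we obtain $M(\varepsilon)\le m$, and (9) gives equality. □

## 6. DEGENERATE KERNELS

When $p=2$, Theorem 2 holds without its uniqueness assumption. Indeed, Lemmas 1 and 2, applied to a weight in $\Lambda_\varepsilon\setminus\overline{\Lambda_\delta}$, give a point $a$ at which $T(a)$ annihilates two independent weights. With three objectives the situation is different.

THEOREM 8. *For $p=3$ and $n=4$ there is a twice continuously differentiable skew symmetric kernel, convex in $x$ and satisfying (W), (MW) and (H2), which has no common saddle point, but for which both pairs have a joint properly efficient solution with value zero.*

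PROOF: Let $c=(3,3,3,3)$, $X=x-c$ and $Y=y-c$. Regard $X=(X_1,X_2)$ and $Y=(Y_1,Y_2)$ as pairs of complex numbers; gradients and inner products remain real. Put
$$\psi(X)=\max(\|X\|-1,0)^4,\qquad b(X,Y)=X_2Y_1-X_1Y_2-\overline{X_2}+\overline{Y_2}.$$
Let $\chi$ be smooth, equal to $1$ for $\|X\|\le2$ and to $0$ for $\|X\|\ge3$. With $\omega_1,\omega_2,\omega_3$ the cube roots of unity, define
$$K^j(x,y)=\kappa\big(\psi(X)-\psi(Y)\big)+\chi(X)\chi(Y)\operatorname{Re}\big(\omega_jb(X,Y)\big),$$
where $\kappa$ is a large constant. This kernel is skew symmetric and satisfies (H2).

*Invexity.* The second term has compact support and is affine in $X$ for $\|X\|\le2$. The function $\psi$ is convex, and its Hessian is at least $2I$ for $\|X\|\ge2$. So $K^j(\cdot,y)$ is convex when $\kappa$ is large.

If $x\not\ge0$, then $\|X\|>3$, and for large $\kappa$ we have $K(x,y)\ge K(c,y)$ for all $y$. Thus (W) and (MW) hold with $\eta(x,u)=x-u$ for $x\ge0$, and $\eta(x,u)=c-u$ otherwise.

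*No common saddle point.* Suppose that $T(a)=0$. Adding its columns gives $\nabla\psi(a-c)=0$, so $\|a-c\|\le1$. The real differential of $b(\cdot,a-c)$ must then vanish. This is impossible, since $\partial b/\partial\overline{X_2}=-1$.

*Proper efficiency.* The triple $(c,c,e/3)$ is a joint solution of both pairs, with value zero. Let $(x,y,\lambda)$ be feasible for (WP), with value $z$, and put
$$w=\sum_j\lambda^j\omega_j,\qquad h(Y)=\chi(X)\chi(Y)\operatorname{Re}\big(w\,b(X,Y)\big),\qquad\mu=\frac\lambda2+\frac e6 .$$
The constraint reads $g=\nabla h(Y)-\kappa\nabla\psi(Y)\le0$, and

$$(12)\qquad\mu^Tz=\kappa\psi(X)-\kappa\psi(Y)+\tfrac12h(Y)-y^Tg .$$

Let $Y_*=(\overline w/w,0)$ if $w\ne0$, and $Y_*=0$ otherwise. Put $y_*=c+Y_*$. Then $h(Y_*)=0$, because $\operatorname{Re}(\overline wX_2-w\overline{X_2})=0$.

Suppose first that $\|Y\|\le2$. As $h$ is affine on this ball and $\|Y_*\|\le1$,
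$$h(Y)=\big(g+\kappa\nabla\psi(Y)\big)^T(Y-Y_*)\ge g^T(y-y_*)+4\kappa\psi(Y).$$
Since $y\ge0$ and $y_*\ge0$, (12) gives $\mu^Tz\ge-\tfrac12g^T(y+y_*)\ge0$.

Suppose next that $\|Y\|>2$. Then $\psi(Y)\ge1$, $Y^T\nabla\psi(Y)\ge4\psi(Y)$ and $-y^Tg\ge-Y^Tg$. Hence (12) gives
$$\mu^Tz\ge3\kappa+\tfrac12h(Y)-Y^T\nabla h(Y).$$
The last two terms are bounded independently of $x,y,\lambda$ and $\kappa$. So again $\mu^Tz\ge0$ when $\kappa$ is large.

As $\mu\ge e/6$, (2) shows that every value of (WP) satisfies (1) with $M=5$. A feasible point of (MP) is feasible for (WP), and its value in (MP) is at least its value in (WP). So the same bound serves for (MP). Self duality gives proper efficiency in (WD) and (MD). □

REMARK 3. Add $\sigma(\|X\|^2-\|Y\|^2)$ to each component of this kernel, for any $\sigma>0$. The same $\eta$ still serves, and there is still no common saddle point, but (H3) now holds. By Theorems 4 and 6, neither perturbed pair has a joint properly efficient solution.

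REMARK 4. If both (H2) and (H3) are dropped, even the value zero in [7, Theorems 7 and 8] can fail, although weak and strong duality hold. Take $n=p=2$, let $\ell(x)$ be the difference of the two coordinates of $x$, and put
$$K(x,y)=\big(\ell(x)-\ell(y)\big)(1,-1),\qquad\eta(x,u)=x-u+\|x\|(1,1).$$
Each $K^i(\cdot,y)$ is invex with respect to $\eta$, and $\eta(x,u)+u\ge0$ everywhere. In all four problems the constraints reduce to $\lambda=e/2$, and the objective is $K$. Every feasible triple is therefore a joint properly efficient solution, with bound $1$. There is no common saddle point, and the joint values fill the line $\{(t,-t)\mid t\in R\}$.
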